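# How Much Does Inference Cost a Leader? Sharp Logarithmic Inferability Gaps in Repeated Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader that commits to a mixed strategy may lose return when the follower must estimate that strategy from past actions. Karabag, Smith, Mehr, Fridovich-Keil, and Topcu call this loss the inferability gap and bound its sum over $K$ interactions by $O(\sqrt K)$. We refine their theorem for parametric games to give $O(\log K)$ for smooth responses. For bimatrix games with a maximum entropy follower, we determine the worst-case gap up to universal constants for every leader strategy, rationality level, and number of interactions. The answer does not depend on the numbers of actions, and we find the exact coefficient of $\log K$. For dynamic games with a myopic maximum entropy follower, we prove a logarithmic bound without any exploration assumption. Its leading coefficient is optimal up to a universal constant.

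## I. Introduction

People who share an environment with an autonomous system usually learn its behavior by watching it. A pedestrian, for instance, decides whether to cross by recalling how often similar cars have stopped. If the car randomizes, the pedestrian's estimate is noisy, and the car may pay for the resulting mistakes.

Karabag et al. [1] study this cost in a repeated Stackelberg game. The *leader* fixes a mixed strategy, and the *follower* responds to an estimate of it. The *inferability gap* is the leader's expected loss relative to a follower that knows the strategy. Their main theorem bounds the gap by a multiple of the estimator's root mean squared error. For an $m\times n$ game and a maximum entropy follower with rationality level $\lambda$, it gives
$$
\frac{\lambda n\sqrt m\,\nu(x)}{4\sqrt{k-1}} \tag{1}
$$
at interaction $k$, where $\nu(x)$ is the stochasticity level of the leader's strategy $x$.

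This argument treats every estimation error as harmful, although errors in opposite directions largely cancel. We first give a version of the theorem that keeps the cancellation. We then show that the worst-case gap in the setting of (1) is, up to universal constants,
$$
\min\Big\{1,\ \lambda\nu(x)^2,\ \frac{\lambda^2\nu(x)^2}{k-1}\Big\}. \tag{2}
$$
This improves the dependence on $k$ and $\nu(x)$ and removes $m$ and $n$. We also compute the exact leading constant of the worst-case cumulative gap.

In dynamic games, the cancellation is no longer automatic. The follower's estimates affect which states are visited, so the estimates are biased, and some states may hardly be visited at all. We show that the cumulative gap is nevertheless logarithmic, uniformly over transition laws with a given termination probability. We also give a matching converse.

*Related work:* The closest works are [1] and its conference version [2]. Limited observation of a commitment was studied earlier in security games [3], [4]. Muthukumar and Sahai [5] construct commitments that approach the Stackelberg value against a fully rational follower with finitely many samples. They compare optimal values, whereas we bound the gap of each strategy.

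The maximum entropy response is the logit model of [6]. Osawa [7] studies logit responses to finite samples in population games and approximates the resulting equilibria for large samples. For a fixed smooth static game, a bias of order $1/k$ follows from the classical second-order delta method, and we do not claim that observation as new. Our main contributions are the uniform characterization (2), the exact constant, and the dynamic results.

The bias of adaptively collected sample means has been studied for bandits [8]–[10]. Here we need its sum along a Markov process that the estimates themselves control. We use several standard tools: martingale telescoping for smooth functions [11], [12], the stack representation of samples [13], and the performance difference identity [14]. A sharp first-order bound for softmax in the oscillation seminorm appears in [15].

## II. Notation and Preliminaries

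We write $\|\cdot\|$ for the Euclidean norm, $\Delta^m$ for the probability simplex, and $e_i$ for its vertices. The notation $a\gtrsim b$ means $a\ge cb$ for a universal constant $c>0$, and $\asymp$ means that both directions hold. The softmax function and the oscillation seminorm are
$$
\sigma(\theta)_j=\frac{e^{\theta_j}}{\sum_l e^{\theta_l}},\qquad \operatorname{osc}(w)=\max_jw_j-\min_jw_j .
$$

For $x\in\Delta^m$, the *stochasticity level* is $\nu(x)=(\sum_ix_i(1-x_i))^{1/2}\le1$. As in [1], [16], let $p_x=\max_{\mathcal C}\min\{x(\mathcal C),1-x(\mathcal C)\}$, where $\mathcal C$ ranges over sets of actions. We put $v(x)=p_x(1-p_x)$.

For nonnegative row vectors, $h(f,f')=\|\sqrt f-\sqrt{f'}\|$ is the Hellinger distance. For probability vectors $y,y'$ and $q\in[0,1]^n$, we use the standard inequalities
$$
|q^\top(y-y')|\le h(y,y'),\qquad h^2(y,y')\le\min\{2,KL(y\|y')\}. \tag{3}
$$
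The Cauchy–Schwarz inequality gives subadditivity: $h^2(\sum_af_a,\sum_af'_a)\le\sum_ah^2(f_a,f'_a)$. Consequently, if $c\ge0$ and $P$ is a nonnegative matrix with row sums at most $\beta$, then
$$
h^2(c+fP,\ c+f'P)\le\beta\,h^2(f,f'). \tag{4}
$$

## III. Problem Formulation: Repeated Games With an Inferring Follower

We use the models of [1]. Let $SR(x)$ be the leader's expected return when the follower knows $x$. Let $IR_k(x)$ be its expected return at interaction $k$ when the follower uses an estimate $\hat x_k$. The gap and the cumulative gap are
$$
\delta_k=SR(x)-IR_k(x),\qquad \Gamma_K=\sum_{k=2}^K\delta_k\quad(K\ge2).
$$

**Table I: Settings and results**

| Horizon | Strategies | Follower | Achievability | Converse |
|---|---|---|---|---|
| Static | Parametric | Rational | Theorem 1 | Remark 1 |
| Static | Discrete | Maximum entropy | Theorem 2 | Theorem 3 |
| Dynamic | Discrete | Myopic maximum entropy | Theorem 4 | Theorem 5 |

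### A. Static Parametric Games

The leader's parameter $x$ lies in a closed convex set $\mathcal X\subseteq\mathbb R^d$. Its actions $a_1,a_2,\dots$ are independent draws from $\pi^{\mathrm l}(x)$. The estimate $\hat x_k\in\mathcal X$ is a function of $a_1,\dots,a_{k-1}$ with $\mathbb E\|\hat x_k-x\|^2\le MSE_k<\infty$.

The follower has a unique optimal response to each $z\in\mathcal X$. Let $g(z)$ be the expected utility of $\pi^{\mathrm l}(x)$ against that response. Then $SR(x)=g(x)$ and $IR_k(x)=\mathbb Eg(\hat x_k)$.

### B. Static Bimatrix Games With Maximum Entropy Followers

The leader and the follower have utility matrices $A,B\in[0,1]^{m\times n}$. Up to additive shifts, this includes the normalization of [1]. The estimate $\hat x_k$ is the empirical distribution of the leader's first $k-1$ actions. For $\lambda>0$,
$$
SR(x)=x^\top A\,\sigma(\lambda B^\top x),\qquad IR_k(x)=\mathbb E\big[x^\top A\,\sigma(\lambda B^\top\hat x_k)\big].
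$$

### C. Dynamic Games With Myopic Maximum Entropy Followers

There is a finite set $\mathcal S$ of nonterminal states. Each state $s$ has finite action sets and utility matrices $A(s),B(s)$ with entries in $[0,1]$. Each interaction starts from an independent draw from a distribution $\mu_0$. After actions $(i,j)$ at $s$, the game moves to $s'\in\mathcal S$ with probability $\mathcal P(s'\mid s,i,j)$, and otherwise the interaction ends. The return is the sum of the leader's utilities during the interaction.

**Assumption 1.** For some $\gamma\in(0,1)$, we have $\sum_{s'\in\mathcal S}\mathcal P(s'\mid s,i,j)\le\gamma$ for all $s,i,j$. We write $H=1/(1-\gamma)$.

The leader draws its action at $s$ from $x(s)$. Under full information, the follower plays $y(s)=\sigma(\lambda B(s)^\top x(s))$. At interaction $k$ under inference, it replaces $x(s)$ by the empirical distribution of the leader's actions at $s$ in interactions $1,\dots,k-1$. If there are none, it uses an arbitrary distribution chosen before interaction $k$.

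Assumption 1 is the contraction assumption of [1]. We do not use Assumption 2 of [1], which bounds from below the probabilities of reaching and revisiting every state.

## IV. Sharp Performance Bounds Under Inference

**Summary of the technical results:** Section IV-A refines the general theorem of [1]. Sections IV-B and IV-C give matching bounds for bimatrix games. Sections IV-D and IV-E do so for dynamic games as $K\to\infty$. The lemmas are proved in the appendix.

### A. Achievability Bound for Static Parametric Games

For $1\le t<k$, let
$$
\xi_{k,t}=\mathbb E[\hat x_k\mid a_1,\dots,a_t]-\mathbb E[\hat x_k\mid a_1,\dots,a_{t-1}].
$$

**Theorem 1.** *Let $|\cdot|_*$ be a seminorm and $\kappa\ge0$. Suppose that $g=g_0+g_1$, where*

1. *$g_0$ is $L_0$-Lipschitz, and*
2. *$g_1$ is differentiable with $\|\nabla g_1\|\le L_1$, and for all $z,z'\in\mathcal X$,*
$$g_1(z')\ge g_1(z)+\nabla g_1(z)^\top(z'-z)-\tfrac\kappa2|z'-z|_*^2 .$$

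*Then, for every $k\ge2$,*
$$
\delta_k\le L_0\sqrt{MSE_k}+L_1\|\mathbb E\hat x_k-x\|+\frac\kappa2\sum_{t<k}\mathbb E|\xi_{k,t}|_*^2 .
$$
*For the Euclidean norm, the last sum is at most $MSE_k$. If $\hat x_k$ averages i.i.d. vectors $W_t=W(a_t)$ with mean $x$, the sum equals $\mathbb E|W_1-x|_*^2/(k-1)$ for every seminorm.*

*Proof of Theorem 1.* Jensen's inequality gives $g_0(x)-\mathbb Eg_0(\hat x_k)\le L_0\sqrt{MSE_k}$.

Let $z_t=\mathbb E[\hat x_k\mid a_1,\dots,a_t]\in\mathcal X$, so that $z_0=\mathbb E\hat x_k$ and $z_{k-1}=\hat x_k$. The increment $\xi_{k,t}$ has conditional mean zero. Hence condition 2 yields
$$
\mathbb Eg_1(z_{t-1})-\mathbb Eg_1(z_t)\le\tfrac\kappa2\mathbb E|\xi_{k,t}|_*^2 .
$$
Sum over $t$ and add $g_1(x)-g_1(z_0)\le L_1\|z_0-x\|$. The last two claims follow from orthogonality of martingale increments and from $\xi_{k,t}=(W_t-x)/(k-1)$, respectively. ∎

Theorem 1 of [1] assumes that the leader's utility is $L^{\mathrm l}$-Lipschitz in the follower's parameter and that the response is $L^{\mathrm f}$-Lipschitz. It is the case $g_1=0$, $L_0=L^{\mathrm l}L^{\mathrm f}$.

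Suppose that these two maps also have Lipschitz derivatives, with constants $G^{\mathrm l}$ and $G^{\mathrm f}$. Taking $g_0=0$ and using the chain rule gives
$$
\delta_k\le L^{\mathrm l}L^{\mathrm f}\|\mathbb E\hat x_k-x\|+\tfrac12\big(L^{\mathrm l}G^{\mathrm f}+G^{\mathrm l}(L^{\mathrm f})^2\big)MSE_k .
$$
Thus $\Gamma_K\le O(\log K)$ whenever the bias and the mean squared error are $O(1/k)$.

**Remark 1.** Lipschitz continuity alone cannot give a better order than $\sqrt K$. Let $a_t\sim\mathcal N(x,1)$ with $x=0$, and let $\hat x_k$ be the sample mean. The follower chooses $b\ge0$ with utility $-(a-b)^2$, and the leader receives $-b$. Then $g(z)=-\max\{z,0\}$ and $\delta_k=(2\pi(k-1))^{-1/2}$.

### B. Achievability Bound for Bimatrix Games

The freedom to choose the seminorm in Theorem 1 removes the numbers of actions from the bound.

**Theorem 2.** *In every game of Section III-B and for every $k\ge2$,*
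$$
|\delta_k|\le\min\Big\{1,\ \frac{\lambda\nu(x)^2}{2},\ \frac{\lambda^2\nu(x)^2}{3\sqrt3\,(k-1)}\Big\}.
$$

The proof uses the following derivative bounds.

**Lemma 1.** *Let $q\in[0,1]^n$ and $F(\theta)=q^\top\sigma(\theta)$. For all $\theta$ and $w$,*
$$
|F'(\theta)w|\le\frac{\operatorname{osc}(w)}4,\quad |F''(\theta)[w,w]|\le\frac{\operatorname{osc}(w)^2}{6\sqrt3},\quad |F'''(\theta)[w,w,w]|\le\operatorname{osc}(w)^3 .
$$
*If $w$ is random and $\mathbb Ew_j^2\le v$ for all $j$, then $|\mathbb EF''(\theta)[w,w]|\le2v/(3\sqrt3)$.*

*Proof of Theorem 2.* Let $Z=\lambda B^\top(e_i-x)$ with $i\sim x$. Every coordinate of $Z$ has absolute value at most $\lambda(1-x_i)$. Therefore
$$
\mathbb EZ=0,\qquad\mathbb E\operatorname{osc}(Z)\le2\lambda\nu(x)^2,\qquad\mathbb E\operatorname{osc}(Z)^2\le4\lambda^2\nu(x)^2. \tag{5}
$$
With $q=A^\top x$, we have $g(z)=F(\lambda B^\top z)\in[0,1]$, which gives the first bound.

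The vector $\lambda B^\top(\hat x_k-x)$ is an average of copies of $Z$. The first derivative bound and the triangle inequality give $|\delta_k|\le\mathbb E\operatorname{osc}(Z)/4\le\lambda\nu(x)^2/2$.

For the third bound, apply Theorem 1 to $g$ and to $-g$, with $g_0=0$, $|w|_*=\operatorname{osc}(\lambda B^\top w)$, and $\kappa=1/(6\sqrt3)$. Then use (5). ∎

The geometric mean of the first and third bounds is at most $0.44\,\lambda\nu(x)/\sqrt{k-1}$. Hence Theorem 2 improves (1) at every interaction whenever $m,n\ge2$ and $\nu(x)>0$. It also supports the regularizer $\nu(x)^2$, which [1] uses in its experiments for numerical convenience.

### C. Converse Bound for Bimatrix Games

Let $\Gamma_K^*(x,\lambda)$ be the supremum of $\Gamma_K$ over all $n$ and all $A,B\in[0,1]^{m\times n}$.

**Theorem 3.** *Let $x\in\Delta^m$, $\lambda>0$, and $\nu=\nu(x)$.*

1. *There is a single game with at most three follower actions, and with $A_{ij}=q_j\in\{0,1\}$, such that*
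$$\delta_k\gtrsim\min\{1,\lambda\nu^2,\lambda^2\nu^2/(k-1)\}\quad\text{for all }k\ge2 .$$
*Consequently, for all $K\ge2$,*
$$\Gamma_K^*(x,\lambda)\asymp\lambda^2\nu^2\log\Big(1+\frac K{\max\{1,\lambda,\lambda^2\nu^2\}}\Big).$$
2. *With a universal implied constant,*
$$\Gamma_K^*(x,\lambda)=\frac{\lambda^2p_x(1-p_x)}{3\sqrt3}\log K+O(\lambda^2+\lambda^4).$$

Write $p=p_x$, $v=v(x)$, and $N=k-1$. Fix a set $\mathcal C$ with $x(\mathcal C)=p\le1/2$, and let $\hat p=\hat x_k(\mathcal C)$.

**Lemma 2.** *We have $v\ge\nu^2/4$, and every $[0,1]$-valued function of the leader's action has variance at most $v$. Moreover:*

1. *If $Np>1/2$, then $\Pr((\hat p-p)^2\ge v/(2N))\ge1/28$.*
2. *If $Np\le1/2$, then $\Pr(\hat p=0)\ge1/2$ and $\Pr(\hat p-p\ge1/(2N))\ge Np/2$.*

*Proof of Theorem 3.* We may assume $\nu>0$. Let $\psi(u)=1/(1+e^{-u})$.

*Statement 1.* Put $b_i=\frac12+\frac12(\mathbf 1\{i\in\mathcal C\}-p)$ and $W=\lambda(\hat p-p)/2$. We choose between two games, independently of $k$.

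If $\lambda\le4$ or $\lambda p\ge1$, let row $i$ of $B$ be $(\frac12,b_i,1-b_i)$, and let $q=(1,0,0)$. Then
$$
\delta_k=\mathbb E\Big[\frac13-\frac1{1+2\cosh W}\Big]\ge\frac1{12}\mathbb E\min\{1,W^2\}.
$$

Otherwise, let row $i$ of $B$ be $(b_i,\frac12-\frac2\lambda)$, and let $q=(1,0)$. Here $W\ge-1$. Since $\mathbb EW=0$,
$$
\delta_k=\mathbb E\big[\psi(2)+\psi'(2)W-\psi(2+W)\big]\gtrsim\mathbb E\min\{|W|,W^2\}.
$$
Indeed, the integrand is convex on $[-1,\infty)$ and vanishes at zero together with its derivative. Its second derivative is bounded below by a positive constant on $[-1,1]$.

We now apply Lemma 2 in three cases.

- If $Np>1/2$, then $W^2\ge\lambda^2\nu^2/(32N)$ with probability at least $1/28$. In both games, $\delta_k\gtrsim\min\{1,\lambda^2\nu^2/N\}$.
- If $Np\le1/2$ and $\lambda p\ge1$, then $|W|\ge1/2$ with probability at least $1/2$. Thus $\delta_k\gtrsim1$.
- If $Np\le1/2$ and $\lambda p<1$, then $W\ge w:=\lambda/(4N)$ with probability at least $N\nu^2/8$. If the first game was chosen, then $w\le1$. In both games, $\delta_k\gtrsim N\nu^2\min\{w,w^2\}\gtrsim\min\{\lambda\nu^2,\lambda^2\nu^2/N\}$.

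This proves the lower bound. Expression (2) equals $\lambda^2\nu^2/\max\{N,\lambda,\lambda^2\nu^2\}$. Summing it over $N$ and using Theorem 2 gives the estimate of $\Gamma_K^*$.

*Statement 2.* For the upper bound, repeat the telescoping in Theorem 1 with a third-order remainder. Each of the $N$ increments of the argument of $F$ is distributed as $Z/N$ and is independent of the preceding ones. By Lemma 2, its coordinates have second moments at most $\lambda^2v/N^2$. Its oscillation is at most $2\lambda/N$. Lemma 1 gives
$$
\delta_k\le\frac{\lambda^2v}{3\sqrt3\,N}+\frac{4\lambda^3}{3N^2}.
$$

For the lower bound, let $B$ have $n_1$ columns equal to the indicator of $\mathcal C$ and $n_2$ columns equal to the indicator of its complement. The leader receives $1$ on the first group and $0$ on the second. Then
$$
\delta_k=\psi(\theta)-\mathbb E\psi\big(\theta+2\lambda(\hat p-p)\big),\qquad\theta=\log(n_1/n_2)+\lambda(2p-1).
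$$
These values of $\theta$ are dense in $\mathbb R$, and $\Gamma_K$ is continuous in $\theta$. To bound the supremum from below, we may therefore take the point where $\psi''(\theta)=-1/(6\sqrt3)$. The third and fourth central moments of $\hat p$ are $O(N^{-2})$, so Taylor's theorem gives
$$
\delta_k=\frac{\lambda^2v}{3\sqrt3\,N}+O\Big(\frac{\lambda^3+\lambda^4}{N^2}\Big).
$$
Summing both estimates over $1\le N<K$ completes the proof. ∎

### D. Achievability Bound for Dynamic Games Without Exploration

Let $\nu_s=\nu(x(s))$, and define
$$
V=\sum_{s\in\mathcal S}\nu_s^2,\qquad\ell=1+\log(KH),\qquad R=H^2(|\mathcal S|+\lambda^2V)(H+\sqrt\ell).
$$

**Theorem 4.** *Under Assumption 1, for every $K\ge2$,*
$$
|\Gamma_K|\le(\lambda^2+2\lambda)HV\ell+123R .
$$

For a fixed game, $R=O(\sqrt{\log K})$. Neither term depends on the numbers of actions or on the probabilities of reaching states. Theorem 3 of [1] gives a high-probability bound of order $\tilde O(k^{-1/2})$ for a single interaction and depends on both. Theorem 4 concerns the expected cumulative gap.

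*Construction of the process.* For each state $s$, draw in advance independent actions $i_{s,r}\sim x(s)$ and independent Bernoulli($\gamma$) coins $c_{s,r}$, for $r\ge1$. The $r$-th visit to $s$ uses the $r$-th pair. If the coin is $0$, the interaction ends. Otherwise the transition follows $\mathcal P/\gamma$, with the missing mass ending the interaction. This process has the required law.

Let $T_s$ be the number of visits to $s$ in all $K$ interactions. The construction has three properties.

- **(P1)** The event $\{T_s\ge r\}$ and the first $r-1$ pairs at $s$ are jointly independent of the $r$-th pair.
- **(P2)** We have $T_s\le\Theta_s$, where $\Theta_s$ is the index of the $K$-th zero coin at $s$. Since $\mathbb E\Theta_s=KH$, Jensen's inequality gives $\mathbb E\sum_{r\le\Theta_s}1/r\le\ell$.
- **(P3)** From the $r$-th visit to the end of its interaction, there are at most $\omega_{s,r}$ visits to $s$. Here $\omega_{s,r}-1$ is the number of consecutive ones starting at $c_{s,r}$. We have $\Pr(\omega_{s,r}>u)=\gamma^u$, $\mathbb E\omega_{s,r}=H$, and $\mathbb E\omega_{s,r}^2\le2H^2$.

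The variables $\Theta_s$ and $\omega_{s,r}$ are independent of the drawn actions. Their exponential tails justify the exchanges of sums and expectations below.

*Notation.* Number the steps of all $K$ interactions consecutively by $t$. Let $s_t$ be the state and $y_t$ the follower's mixed action, and put
$$
h_t=h(y_t,y(s_t)),\qquad\eta=\mathbb E\sum_th_t^2 .
$$
Let $N_t$ be the number of visits to $s_t$ in earlier interactions. We call step $t$ *informed* if $N_t\ge1$.

Let $Z_{s,r}=\lambda B(s)^\top(e_{i_{s,r}}-x(s))$, and let $\bar Z_{s,N}$ be the average of the first $N$ of these vectors. With $\theta_s=\lambda B(s)^\top x(s)$, an informed step at $s$ has $y_t=\sigma(\theta_s+\bar Z_{s,N_t})$. Define
$$
D_s(z)=KL\big(y(s)\,\|\,\sigma(\theta_s+z)\big)=\log\sum_jy(s)_je^{z_j}-y(s)^\top z .
$$

Let $U(s)$ be the full-information return from $s$, and let $Q_s(j)$ be that return when the follower's first action is $j$. Both lie in $[0,H]$, and $U(s)=y(s)^\top Q_s$. The first-order effect of a sample is the centered variable
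$$
X_{s,r}=-\operatorname{Cov}_{j\sim y(s)}\big(Q_s(j),(Z_{s,r})_j\big).
$$
Let $\tau_s^2=\mathbb EX_{s,1}^2$, and let $\bar X_{s,N}$ be the average of the first $N$ of these variables. For $r\le T_s$, let $r^+$ be the total number of visits to $s$ by the end of the interaction containing the $r$-th visit. Put
$$
I_s=-\mathbb E\sum_{r\le T_s}X_{s,r}\log(r^+/r).
$$

The first two lemmas control the second-order terms.

**Lemma 3.** *For $F$ as in Lemma 1,*
$$|F(\theta_s+z)-F(\theta_s)-F'(\theta_s)z|\le D_s(z).$$
*Moreover, $D_s(z+w)\le2D_s(z)+\operatorname{osc}(w)^2/4$ and $\mathbb ED_s(\bar Z_{s,N})\le\lambda^2\nu_s^2/(2N)$.*

**Lemma 4.** *We have*
$$
\mathbb E\sum_{t\text{ informed}}D_{s_t}(\bar Z_{s_t,N_t})\le\lambda^2V(\ell+4H^2),\qquad\eta\le2H|\mathcal S|+\lambda^2V(\ell+4H^2).
$$

The next lemma replaces the exploration assumption. It shows that visit counts concentrate on the square-root scale, including those of rarely visited states.

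**Lemma 5.** $\sum_s\operatorname{Var}(\sqrt{T_s})\le8H^2(2|\mathcal S|\ell+\eta)$.

The last two lemmas identify and bound the part of the first-order term that does not cancel.

**Lemma 6.** *For every state $s$,*
$$
\Big|\mathbb E\sum_{t\text{ informed},\,s_t=s}\bar X_{s,N_t}-I_s\Big|\le\tau_s\Big(3H^2+9\operatorname{Var}(\sqrt{T_s})^{1/2}\Big).
$$

**Lemma 7.** *We have $\tau_s\le2\lambda H\nu_s$ and $\sum_s|I_s|\le2\lambda HV\ell+6\lambda H^2\sqrt{V\eta}$.*

*Proof of Theorem 4.* Set $U=0$ after termination. At step $t$, consider the leader's utility plus the change in $U$. Its conditional mean is $(y_t-y(s_t))^\top Q_{s_t}$. Over an interaction, these quantities sum to the return minus the initial value of $U$. Hence
$$
\delta_1+\Gamma_K=\mathbb E\sum_t(y(s_t)-y_t)^\top Q_{s_t}. \tag{6}
$$
We have $|\delta_1|\le H$. By (P3), the expected number of uninformed steps is at most $H|\mathcal S|$, so they contribute at most $H^2|\mathcal S|$ in absolute value. These two terms total at most $2R$.

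At an informed step at $s$, apply Lemma 3 with $q=Q_s/H$. The summand in (6) differs from $\bar X_{s,N_t}$ by at most $HD_s(\bar Z_{s,N_t})$. By Lemma 4, these errors total at most $\lambda^2HV\ell+4R$ in expectation.

Put $M=|\mathcal S|+\lambda^2V$. Lemma 4 gives
$$
2|\mathcal S|\ell+\eta\le4M(H+\sqrt\ell)^2. \tag{7}
$$
Since $\tau_s\le2\lambda H\nu_s\le H(1+\lambda^2\nu_s^2)$, we have $3H^2\sum_s\tau_s\le3R$. The Cauchy–Schwarz inequality, Lemma 5, and (7) give
$$
9\sum_s\tau_s\operatorname{Var}(\sqrt{T_s})^{1/2}\le18H\sqrt M\cdot\sqrt{32M}\,H(H+\sqrt\ell)\le102R .
$$
Lemma 6 now yields
$$
\Big|\Gamma_K-\sum_sI_s\Big|\le\lambda^2HV\ell+111R. \tag{8}
$$
Finally, Lemma 7 and (7) give $\sum_s|I_s|\le2\lambda HV\ell+12R$. ∎

### E. Converse Bound for Dynamic Games

The coefficient of $\log K$ in Theorem 4 has a term linear in $\lambda$, which is absent in static games. Both terms are necessary.

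**Theorem 5.** *Let $\gamma\in[1/2,1)$ and $\lambda>0$. Let strategies $x(s)$ be given on a finite set $\mathcal S_0$. There is a game on $\mathcal S_0\cup\{o\}$ that satisfies Assumption 1, has a single leader action at $o$, and has*
$$
\liminf_{K\to\infty}\frac{\Gamma_K}{\log K}\gtrsim(\lambda^2+\lambda)HV .
$$

*Proof of Theorem 5.* Let $\mu_0$ be uniform on $\mathcal S_0$. At $o$, the leader receives $1$, and the game stays at $o$ with probability $\gamma$ and otherwise ends. Thus $U(o)=H$, the state $o$ contributes nothing to (6), and $I_o=0$.

For $s\in\mathcal S_0$, the count $T_s$ is at least a binomial variable with parameters $K$ and $1/|\mathcal S_0|$. Therefore
$$
\mathbb E\log(1+T_s)\ge-\log\mathbb E\frac1{1+T_s}\ge\log\frac{K+1}{|\mathcal S_0|}. \tag{9}
$$

*Case $\lambda\ge1/512$.* At $s\in\mathcal S_0$, use the game of Theorem 3, statement 1, for $x(s)$. After follower action $j$, move to $o$ with probability $\gamma q_j$, and otherwise end the interaction. Then $Q_s=Hq$, and $T_s$ depends only on the initial states.

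Given $T_s>N$, visit $N+1$ contributes to (6) exactly $H$ times the static gap with $N$ samples. For large $N$, this is $\gtrsim H\lambda^2\nu_s^2/N$. Summing and using (9) gives a lower limit $\gtrsim\lambda^2HV\gtrsim(\lambda^2+\lambda)HV$.

*Case $\lambda<1/512$.* At $s\in\mathcal S_0$, take $\mathcal C$ and $p$ as in Section IV-C for $x(s)$. Let $A(s)=0$, and let row $i$ of $B(s)$ be $(\mathbf 1\{i\in\mathcal C\},p)$. Move to $o$ with probability $\frac14\mathbf 1\{j=1\}$, return to $s$ with probability $\frac14\mathbf 1\{i\in\mathcal C\}$, and otherwise end the interaction. Then $y(s)=(\frac12,\frac12)$, $Q_s(1)-Q_s(2)=H/4$, and
$$
X_{s,r}=-\frac{\lambda H}{16}\big(\mathbf 1\{i_{s,r}\in\mathcal C\}-p\big).
$$
If $i_{s,r}\notin\mathcal C$, then $r^+=r$. Otherwise $r^+\ge r+1$ with probability $1/4$. By (P1) and Lemma 2,
$$
I_s\ge\frac{\lambda H}{64}p(1-p)\,\mathbb E\sum_{r\le T_s}\log\Big(1+\frac1r\Big)\ge\frac{\lambda H\nu_s^2}{256}\,\mathbb E\log(1+T_s).
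$$
By (8) and (9), the lower limit is at least $(\lambda/256-\lambda^2)HV\ge\lambda HV/512$. ∎

## V. Numerical Example

Consider the $2\times2$ car–pedestrian game of [1] with rationality level $5$ and stopping probability $0.77$. After normalizing the utilities, $\lambda=10$ and $\nu(x)^2=0.3542$. Bound (1) is about $4.21/\sqrt{k-1}$, while Theorem 2 gives $6.82/(k-1)$. To certify a normalized gap of $0.01$, the first needs about $177{,}000$ observations and the second needs $682$.

## VI. Conclusions

Against a maximum entropy follower, the worst-case cumulative cost of inference is logarithmic in the number of interactions. Its leading term is quadratic in the stochasticity level, up to constants, and does not depend on the numbers of actions. This remains true in dynamic games with myopic followers, even when some states are rarely visited. In general parametric games, smoothness gives the logarithmic rate, and Lipschitz continuity alone does not. The dynamic results do not cover followers that plan ahead.

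## Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* Let $J\sim\sigma(\theta)$, and let bars denote means over $J$. Differentiation gives
$$
F'w=\operatorname{Cov}(q_J,w_J),\qquad F''[w,w]=\mathbb E_J[(q_J-\bar q)(w_J-\bar w)^2],
$$
$$
F'''[w,w,w]=\mathbb E_J[(q_J-\bar q)(w_J-\bar w)^3]-3\operatorname{Cov}(q_J,w_J)\operatorname{Var}(w_J).
$$
The bounds on $F'$ and $F'''$ follow from $\operatorname{Var}(q_J)\le1/4$ and $\operatorname{Var}(w_J)\le\operatorname{osc}(w)^2/4$.

For the last claim, scale to $v=1$ and regard the $w_j$ as points in the unit ball of the Hilbert space $L^2$. Replacing $q$ by $1-q$ changes the sign, so an upper bound suffices. By linearity, we may assume $q\in\{0,1\}^n$, with $u=\Pr(q_J=1)\in(0,1)$.

Let $a$ and $b$ be the means of $w_J$ given $q_J=1$ and $q_J=0$. Given $q_J=1$, the mean of $\|w_J-\bar w\|^2$ is at most $1-\|a\|^2+(1-u)^2\|a-b\|^2$. Given $q_J=0$, it is at least $u^2\|a-b\|^2$. With $r=1-2u$,
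$$
\mathbb EF''[w,w]\le\frac{1-r^2}4\big(1-\|a\|^2+r\|a-b\|^2\big).
$$
For $r\le0$, this is at most $1/4$. For $r>0$, put $d=1+\|a\|\in[1,2]$. The bracket is then at most $2d-(1-r)d^2$.

If $r\le1/2$, this is at most $1/(1-r)$, and the product is at most $(1+r)/4\le3/8<2/(3\sqrt3)$. If $r\ge1/2$, it is at most $4r$, and the product is at most $r(1-r^2)\le2/(3\sqrt3)$.

For deterministic $w$, subtract a constant so that $|w_j|\le\operatorname{osc}(w)/2$, and apply the claim just proved. ∎

*Proof of Lemma 2.* For a uniformly random set $\mathcal C'$, the mean of $x(\mathcal C')(1-x(\mathcal C'))$ is $\frac14\sum_{i\ne l}x_ix_l=\nu^2/4$. Hence $v\ge\nu^2/4$. Variance is convex on $[0,1]^m$, so its maximum is attained at an indicator and equals $v$.

Let $Y=N(\hat p-p)$. Then $\mathbb EY^2=Nv$ and $\mathbb EY^4\le Nv+3(Nv)^2$. If $Np>1/2$, then $Nv>1/4$, so $\mathbb EY^4\le7(Nv)^2$. The Paley–Zygmund inequality gives statement 1.

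If $Np\le1/2$, then $(1-p)^N\ge1/2$ and $\Pr(\hat p=1/N)=Np(1-p)^{N-1}\ge Np/2$. Since $1/N-p\ge1/(2N)$, statement 2 follows. ∎

In the remaining proofs, we drop the index $s$ when the state is fixed.

*Proof of Lemma 3.* Shift $z$ so that $y^\top z=0$, and write $D=D(z)$. Then
$$
\sigma(\theta+z)_j-y_j-y_jz_j=\zeta_j-Dy_j,\qquad\zeta_j=y_j\big(e^{z_j-D}-1-(z_j-D)\big)\ge0 .
$$
Since $\sum_j\zeta_j=D$, both $q^\top\zeta$ and $Dq^\top y$ lie in $[0,D]$. This proves the first claim.

The second derivative of $D$ in direction $w$ is a variance of $w_J$, so it is at most $\operatorname{osc}(w)^2/4$. Therefore
$$
D(z\pm w)\le D(z)\pm D'(z)w+\operatorname{osc}(w)^2/8 .
$$
Adding the two inequalities and using $D(z-w)\ge0$ gives the second claim. For the third, start from $D(0)=0$, add the independent centered vectors $Z_r/N$ one at a time, and use (5). ∎

*Proof of Lemma 4.* Suppose that visit $r+1$ to $s$ is informed and uses $N$ samples. Put $u=r-N\ge0$. By Lemma 3,
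$$
D(\bar Z_N)\le2D(\bar Z_r)+\operatorname{osc}(\bar Z_{N+u}-\bar Z_N)^2/4 .
$$
By (P2) and Lemma 3, the first terms have expected sum at most $2\mathbb E\sum_{r\le\Theta}D(\bar Z_r)\le\lambda^2\nu_s^2\ell$.

The vector $\bar Z_{N+u}-\bar Z_N$ is $u/(N+u)$ times a difference of two averages of copies of $Z$. By (5) and Minkowski's inequality, the second term has mean at most $4\lambda^2\nu_s^2u^2/(N+u)^2$ for fixed $(N,u)$. Each pair $(N,u)$ occurs at most once, and only if $\omega_{N+1}>u$. This event is independent of the actions. The second terms therefore have expected sum at most
$$
4\lambda^2\nu_s^2\sum_{u\ge1}\gamma^u\sum_{N\ge1}\frac{u^2}{(N+u)^2}\le4\lambda^2\nu_s^2\sum_{u\ge1}u\gamma^u\le4\lambda^2\nu_s^2H^2 .
$$
Summing over $s$ gives the first claim. The second follows from (3), because the expected number of uninformed steps is at most $H|\mathcal S|$. ∎

*Proof of Lemma 5.* Let $P$ be the full-information transition matrix on $\mathcal S$. Let $P_t$ be the row vector of transition probabilities at step $t$, given the history before the actions at that step. Define the row vectors
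$$
T=(T_s)_s,\qquad T^*=K\mu_0(I-P)^{-1},\qquad\Lambda=K\mu_0+\sum_tP_t .
$$
Since $T^*=K\mu_0+T^*P$, the triangle inequality and (4) give
$$
h(T,T^*)\le h(T,\Lambda)+h(\Lambda,K\mu_0+TP)+\sqrt\gamma\,h(T,T^*).
$$
We have $TP=\sum_tP(s_t,\cdot)$. The vectors $P_t$ and $P(s_t,\cdot)$ are the images of $y_t$ and $y(s_t)$ under the same substochastic matrix. By subadditivity and (4), $h^2(\Lambda,K\mu_0+TP)\le\sum_th_t^2$. Using $1-\sqrt\gamma\ge1/(2H)$, we obtain
$$
\sum_s\operatorname{Var}(\sqrt{T_s})\le\mathbb Eh^2(T,T^*)\le8H^2\big(\mathbb Eh^2(T,\Lambda)+\eta\big).
$$

It remains to show that $\mathbb E(\sqrt{T_s}-\sqrt{\Lambda_s})^2\le2\ell$. List all initial draws and transitions in chronological order. Let $\pi_a$ be the conditional probability that draw $a$ gives $s$, and let $\Pi_a=\pi_1+\dots+\pi_a$. Let $Y_a$ be the number of the first $a$ draws that give $s$, minus $\Pi_a$. Keep these sequences constant after the last draw.

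Then $Y$ is a martingale with limit $T_s-\Lambda_s$, and $\Pi$ is predictable and nondecreasing. Hence
$$
\mathbb E\frac{Y_a^2}{1+\Pi_a}\le\mathbb E\frac{Y_{a-1}^2}{1+\Pi_{a-1}}+\mathbb E\frac{\Pi_a-\Pi_{a-1}}{1+\Pi_a}.
$$
Summation, Fatou's lemma, and $\mathbb E\Lambda_s=\mathbb ET_s\le KH$ give
$$
\mathbb E\frac{(T_s-\Lambda_s)^2}{1+\Lambda_s}\le\mathbb E\log(1+\Lambda_s)\le\log(1+KH).
$$
For $a,b\ge0$, we have $(\sqrt a-\sqrt b)^2\le\frac14+2(a-b)^2/(1+b)$. To see this, bound the left side by $(a-b)^2/b$ if $b\ge1$, and by $|a-b|\le\frac14+(a-b)^2$ otherwise. Finally, $\frac14+2\log(1+KH)\le2\ell$. ∎

*Proof of Lemma 6.* Let $S_N=X_1+\dots+X_N$ and $\mu=\mathbb ET$. We may assume $\mu>0$. All expressions involving $S_T$ are taken to be zero when $T=0$.

An interaction that starts with $N\ge1$ samples and makes $u$ visits to $s$ contributes $uS_N/N$. Replace this by $S_N\log(1+u/N)$. Since $u\le\omega_{N+1}$, the expected total absolute error is at most
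$$
\sum_{N\ge1}\frac{\mathbb E|S_N|\ \mathbb E\omega_{N+1}^2}{2N^2}\le\tau H^2\sum_{N\ge1}N^{-3/2}\le3\tau H^2 .
$$
After the replacement, the coefficient of $X_r$ telescopes to $\log(T/r^+)$. The sum becomes
$$
S_T\log\frac T\mu+\sum_{r\le T}X_r\log\frac\mu r-\sum_{r\le T}X_r\log\frac{r^+}r .
$$
The middle term has mean zero by (P1). The last term, with its sign, has mean $I_s$.

For the first term, $\log a\le a-1$ gives, for $T\ge1$,
$$
\Big|\log\frac T\mu\Big|\le\frac{|\sqrt T-\sqrt\mu|}{\sqrt\mu}\max\{2,\,4(\mu/T)^{1/4}\}.
$$
Here we take $a=\sqrt{T/\mu}$ if $T\ge\mu$, and $a=(\mu/T)^{1/4}$ otherwise.

By (P1), $\mathbb ES_T^2=\tau^2\mu$. The $r$-th increment of $S_r^2/\sqrt r$ is at most $(2S_{r-1}X_r+X_r^2)/\sqrt r$. So (P1) also gives
$$
\mathbb E\frac{S_T^2}{\sqrt T}\le\tau^2\,\mathbb E\sum_{r\le T}r^{-1/2}\le2\tau^2\sqrt\mu .
$$
Thus $\mathbb E[S_T^2(4+16\sqrt{\mu/T})]\le36\tau^2\mu$. By the Cauchy–Schwarz inequality,
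$$
\mathbb E|S_T\log(T/\mu)|\le6\tau\big(\mathbb E(\sqrt T-\sqrt\mu)^2\big)^{1/2}.
$$
Finally, $\mathbb E(\sqrt T-\sqrt\mu)^2=2\sqrt\mu(\sqrt\mu-\mathbb E\sqrt T)\le2\operatorname{Var}(\sqrt T)$, and $6\sqrt2<9$. ∎

*Proof of Lemma 7.* Let $G(s')$ be the expected number of visits to $s$ in a full-information interaction started at $s'$, counting the initial state. Then $0\le G(s')\le G(s)$ and $G(s)\ge1$.

Let $\phi(j)$ be the probability of returning to $s$ when the follower plays $j$ at $s$ and then plays as under full information. We have $\sum_jy(s)_j(1-\phi(j))=1/G(s)$. Since utilities are nonnegative, $Q_s(j)\ge\phi(j)U(s)$. Therefore
$$
\sum_jy(s)_j|Q_s(j)-U(s)|=2\sum_jy(s)_j(U(s)-Q_s(j))_+\le\frac{2H}{G(s)} .
$$
Centering $Z_r$ at the midpoint of its range gives $|X_r|\le H\operatorname{osc}(Z_r)/G(s)$. By (5),
$$
\tau_s\le2\lambda H\nu_s,\qquad G(s)\,\mathbb E|X_1|\le2\lambda H\nu_s^2. \tag{10}
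$$

Write $u\succeq t$ if $u\ge t$ and the two steps belong to the same interaction. Let $\mathbb E_t$ denote expectation given the history before the actions at step $t$. For $s_t=s$, put $\hat G_t=\mathbb E_t\sum_{u\succeq t}\mathbf 1\{s_u=s\}$. With $P$ and $P_u$ as in the proof of Lemma 5, we have $G=e_s+PG$. Telescoping and (3) give
$$
\hat G_t=G(s)+\mathbb E_t\sum_{u\succeq t}\big(P_u-P(s_u,\cdot)\big)G\le G(s)\Big(1+\mathbb E_t\sum_{u\succeq t}h_u\Big). \tag{11}
$$

Suppose that step $t$ is the $r_t$-th visit to its state. Both strategies are stationary within the interaction. Hence, even given the leader's action at $t$, the conditional mean of $r_t^+-r_t$ is a return probability times $\hat G_t$, and so is at most $\hat G_t$.

Put $\alpha_t=2\lambda H\nu_{s_t}^2/r_t$. Using $\log(r^+/r)\le(r^+-r)/r$, (10), and (11), we obtain
$$
\sum_s|I_s|\le\mathbb E\sum_t\alpha_t+\mathbb E\sum_t\sum_{u\succeq t}\alpha_th_u .
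$$
By (P2), the first term is at most $2\lambda HV\ell$. By the Cauchy–Schwarz inequality, the second is at most
$$
\Big(\mathbb E\sum_t\sum_{u\succeq t}\alpha_t^2\gamma^{-(u-t)/2}\Big)^{1/2}\Big(\mathbb E\sum_t\sum_{u\succeq t}h_u^2\gamma^{(u-t)/2}\Big)^{1/2}.
$$
Given the history at $t$, the interaction lasts $a$ more steps with probability at most $\gamma^a$. Also $\sum_{a\ge0}\gamma^{a/2}\le2H$. The product is therefore at most $2H(\eta\,\mathbb E\sum_t\alpha_t^2)^{1/2}$. Since
$$
\sum_t\alpha_t^2\le4\lambda^2H^2\frac{\pi^2}6\sum_s\nu_s^4\le7\lambda^2H^2V,
$$
this is at most $6\lambda H^2\sqrt{V\eta}$. ∎
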